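# An Approximability Threshold of ln ln n for the Exploration of Episodic Tasks with Acyclic State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how to steer an acyclic Markov Decision Process (MDP) so that each of its $n$ states is sampled a prescribed number of times, in the least expected number of episodes. As in the PAC learning algorithm of Reveliotis and Bountourelis, a state may be sampled only after its descendants are finished. We determine how well this problem can be solved in polynomial time, including the leading constant. If the states to be sampled occupy $d$ layers, re-solving a linear program after every sample comes within a factor $d(\ln\ln n+2)$ of the optimal adaptive policy. For every fixed $d$ and $\varepsilon>0$, approximating the optimum within $(1-\varepsilon)d\ln\ln n$ is NP-hard. In particular, the Optimal Node Visitation problem, whose targets are all terminal, has approximability threshold $\ln\ln n$, already for three-step episodes and one visit per target. When all positive requirements are large compared with $\ln n$, the threshold drops to $d$.

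**Keywords:** Markov Decision Processes, Exploration, Optimal Node Visitation, Stochastic Scheduling, Hardness of Approximation

## 1 Introduction

An agent runs a task many times. Every run starts at the same state and moves through an acyclic state space, along transitions that the agent influences but does not fully control. Each state carries a quota of samples, and a visit yields a sample only if the quotas of all states downstream have been filled. The agent may adapt its routing to everything it has seen, and it wants to fill all the quotas in the least expected number of runs. We ask how close to this optimum it can come with polynomial computation.

The motivation is the learning algorithm of Reveliotis and Bountourelis [14]. That algorithm settles the action at a state by Ranking & Selection, once the actions at all later states are settled. Its sample sizes are fixed in advance, so its duration depends only on how the episodes are routed to the states that still need samples. The analysis in [14] pursues one sample at a time and leaves better routing as an open issue. Its authors later isolated this issue as the *Optimal Node Visitation (ONV)* problem, first with terminal targets [4] and then with internal targets and precedence constraints [5].

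The worst-case sample complexity of episodic learning is by now well understood [16, 17]. Less is known about competing with the best exploration policy for a given environment. The works [4, 5] derive policies from a linear relaxation and prove them asymptotically optimal when the environment is fixed and the quotas grow. A relaxation of the same kind is the benchmark for *active coverage* of unknown MDPs [1]. Exact optimization of the cover time is PSPACE-hard for certain controlled random walks [9]. The closest approximation result concerns jobs on unreliable machines, for which Crutchfield et al. [6] obtain the ratio $O(\log\log n)$; the lower bound they report for that model is $5/4$ [10]. We know of no published inapproximability result for ONV.

The objective of this paper is to determine the best ratio attainable in polynomial time. Let there be $n$ states, with positive quotas in $d$ layers. We show that a simple policy based on the linear relaxation has ratio $d(\ln\ln n+2)$ (Theorem 2). Our main result is that, for every fixed $d$, the ratio $(1-\varepsilon)d\ln\ln n$ is NP-hard to attain (Theorem 3). For quotas much larger than $\ln n$, the threshold is $d$ (Theorems 2 and 4). The quotas of [14] belong to this second regime, and for them we locate the threshold within an additive constant of about one (Corollary 2). The lower bounds hold even when the transition probabilities are known. The upper bounds survive when they are unknown, at an additive cost that is independent of the quotas (Corollary 1).

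The main new idea is that randomness alone can impose an order on a task. We build groups of terminal targets that can be cleared quickly only by passing through $\Theta(\ln\ln n)$ stages in sequence, although no target has to wait for any other. A Gronwall-type estimate then accounts for these stages without losing a constant factor. Several other ingredients have precedents. The relaxation-based policies follow [4, 5], and the comparison with hidden exponential workloads is taken from [6]. The contrast between a pipelined and a stage-by-stage schedule is a familiar source of hardness in deterministic scheduling [2, 3, 11]. Our intermediate coloring problem is of the type studied in [8, 15]. We prove the quantitative version that we need, using the many-neighbor consistency test of the set cover reductions [7, 12].

Section 2 defines the problem and Section 3 the notion of efficiency. Section 4 analyzes the policies, Section 5 proves the matching lower bounds, and Section 6 concludes.

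## 2 A formal characterization of the sampling problem

An instance consists of an environment as in [14], without the rewards, and a vector of requirements.

- The state set $X$ has $n\ge3$ elements and is partitioned into layers $X^0=\{x^0\},X^1,\dots,X^L$. Every episode starts at $x^0$ and ends in $X^L$.

- Each state $x$ has its own finite action set $\mathcal A(x)$. An action $a$ of a non-terminal state has a transition distribution $p(\cdot;a)$ supported on later layers. Every state is reachable from $x^0$. A *descendant* of $x$ is another state that can be reached from $x$ within an episode.

- Each state has an integer *requirement* $N_x\ge0$, and it is a *target* if $N_x>0$.

The *residual* vector $z$ initially equals $N$. A state $x$ is *active* in an episode if, when the episode starts, $z_x>0$ and all descendants of $x$ have residual zero. A visit to an active state is *credited*, which lowers its residual by one. No active state is a descendant of another, so an episode earns at most one credit.

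A *policy* is any rule for choosing actions, possibly randomized and history-dependent. Let $T$ be the number of episodes until $z=0$, and let
$$V^*=\inf_\pi E_\pi[T].$$
We write $d\ge1$ for the number of layers among $X^1,\dots,X^L$ that contain a target. When $d=1$, the targets of that layer never wait for one another. A requirement at $x^0$ becomes active last and then costs every policy exactly $N_{x^0}$ episodes. It cannot worsen an approximation ratio, so Section 4 ignores it.

## 3 Efficient approximability

Instances are given explicitly, with rational probabilities.

**Definition 1:** A policy is *efficient* if a randomized algorithm computes each of its actions in time polynomial in the size of the instance and the length of the history. It has *ratio* $\rho$ if $E[T]\le\rho V^*$ on every instance. An algorithm *approximates $V^*$ within $\rho$* if it outputs a number in $[V^*,\rho V^*]$. $\diamond$

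Our lower bounds import one result. A *label cover* instance is a bipartite graph on $V_1\cup V_2$, whose edges we call *constraints*, together with label sets $\Sigma_1,\Sigma_2$ and a projection $\psi:\Sigma_1\to\Sigma_2$ for each constraint. A labeling $\sigma$ satisfies the constraint $(u,v)$ if its projection maps $\sigma_u$ to $\sigma_v$.

**Theorem 1** (Moshkovitz and Raz [13]; see also [12] and [15, Theorem 2.8]) *There is a constant $c_1$ with the following property. Given $\eta\in(0,1/2)$, a 3-CNF formula of size $s$ can be transformed, in time polynomial in $s$ and $2^{\eta^{-c_1}}$, into a biregular label cover instance with degrees at most $\eta^{-c_1}$ and label sets of size at most $2^{\eta^{-c_1}}$. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise, no labeling satisfies more than a fraction $\eta$ of them.*

We use this theorem only when $1/\eta$ is at most polylogarithmic in $s$.

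## 4 Developing efficient sampling policies

Fix a layer that contains targets, and let $U$ be the set of these targets. Until Theorem 2, all requirement and residual vectors are restricted to $U$, and $\mathbf 1_x$ denotes a unit vector.

A *flow* assigns a number $\chi_a\ge0$ to each action of a non-terminal state, and a number $\varphi(x)$ to each state, such that
$$\varphi(x)=\sum_a p(x;a)\chi_a\quad(x\ne x^0),\qquad \varphi(x)=\sum_{a\in\mathcal A(x)}\chi_a\quad(x\notin X^L).$$
For $z\in\mathbb R_+^U$, define the linear program
$$F(z)=\min\{\varphi(x^0):\ (\chi,\varphi)\text{ is a flow and }\varphi(x)\ge z_x\text{ for all }x\in U\}. \tag{1}$$

**Observation 1:** The function $F$ is finite, monotone, subadditive and positively homogeneous. The probabilities with which any one episode uses the actions and states form a flow with $\varphi(x^0)=1$. Hence its vector $\rho$ of visit probabilities satisfies $F(\rho)\le1$. Conversely, take an optimal flow for $z\neq0$, and choose $a\in\mathcal A(x)$ with probability $\chi_a/\varphi(x)$. By induction on the layers, this routing visits each $x\in U$ with probability at least $z_x/F(z)$. $\diamond$

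### 4.1 Establishing a lower bound for every policy

Let $S_{x,i}$ be independent exponential variables of mean one. For an integer vector $z$, put $G_x(z)=\sum_{i\le z_x}S_{x,i}$. For such a variable $S$ and a Lipschitz function $g$, integration by parts gives $E[g(b+S)]-g(b)=E[g'(b+S)]$. Therefore every Lipschitz function $f$ satisfies
$$E[f(G(z))]-E[f(G(z-\mathbf 1_x))]=E[\partial_xf(G(z))]\qquad\text{whenever }z_x>0. \tag{2}$$

**Lemma 1** *Let $\Phi(z)=E[F(G(z))]$. Then $F(N)\le\Phi(N)\le V^*$.*

**Proof:** The first inequality is Jensen's. For the second, consider an episode that starts with residual $z$, and let $\rho_x$ be the conditional probability that it credits $x$. Then $F(\rho)\le1$, and $\rho$ vanishes outside the support of $z$. As a function of the coordinates in that support, $F$ is almost surely differentiable at $G(z)$. By subadditivity and homogeneity, its derivative in the direction $\rho$ is at most $F(\rho)$. Equation 2 thus gives
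$$\sum_{x:z_x>0}\rho_x[\Phi(z)-\Phi(z-\mathbf 1_x)]\le F(\rho)\le1.$$
So $\Phi$ loses at most one unit per episode in expectation, and it must fall from $\Phi(N)$ to zero. Optional stopping gives $E[T]\ge\Phi(N)$. $\diamond$

### 4.2 Establishing the performance of two policies

Both policies work on the deepest layer that has a positive residual. All unfinished targets of that layer are active. The *re-solving policy* uses the routing of Observation 1 for the current residual $z$. The *static policy* uses the routing for $N$ throughout its work on the layer.

**Lemma 2** *The re-solving policy spends at most $(2+\ln\ln n)\Phi(N)$ episodes on the layer, in expectation.*

**Proof:** Let $B_x(z,u)$ count the indices $i\le z_x$ with $S_{x,i}>u$, and set
$$\Psi(z)=\int_0^\infty E[F(B(z,u))]\,du.$$
This function is monotone in $z$. As $u$ grows, $B(z,u)$ is a Markov chain that jumps from $z$ to $z-\mathbf 1_x$ at rate $z_x$. Conditioning on the first jump gives
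$$\sum_{x:z_x>0}z_x[\Psi(z)-\Psi(z-\mathbf 1_x)]=F(z).$$
The policy credits $x$ with probability at least $z_x/F(z)$. So $\Psi$ loses at least one unit in expectation during every episode spent on the layer, and it never increases. The expected number of these episodes is therefore at most $\Psi(N)$.

Coordinatewise, the vector $B=B(N,u)$ is bounded by each of $N$, $G(N)/u$ and $N\sum_xB_x/N_x$. Hence
$$E[F(B)]\le\min\{F(N),\ \Phi(N)/u,\ ne^{-u}F(N)\}.$$
Integrating these three bounds over $[0,1]$, $[1,\ln n]$ and $[\ln n,\infty)$, respectively, gives $\Psi(N)\le2F(N)+\Phi(N)\ln\ln n$. Lemma 1 completes the proof. $\diamond$

**Lemma 3** *Suppose that every target has $N_x\ge\nu$, and let $\kappa=(\ln n)/\nu$. The static policy spends at most $(1+\sqrt{2\kappa}+\kappa)F(N)$ episodes on the layer, in expectation.*

**Proof:** Use the monotone potential $\Xi(z)=F(N)\,E[\max_xG_x(z)/N_x]$. For $z\ne0$, the maximizer is almost surely unique, so Equation 2 gives
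$$\sum_{x:z_x>0}\frac{N_x}{F(N)}[\Xi(z)-\Xi(z-\mathbf 1_x)]=1.$$
As in Lemma 2, the expected number of episodes is at most $\Xi(N)$. For $0<\beta<\nu$,
$$\ln E\big[e^{\beta(G_x(N)/N_x-1)}\big]=-N_x\ln(1-\beta/N_x)-\beta\le\frac{\beta^2}{2(\nu-\beta)}.$$
Bounding the maximum of the exponentials by their sum, we get
$$E[\max_xG_x(N)/N_x]\le1+\frac{\ln n}{\beta}+\frac{\beta}{2(\nu-\beta)}.$$
Take $\beta=\nu\sqrt{2\kappa}/(1+\sqrt{2\kappa})$. $\diamond$

Summing over the $d$ layers and applying Lemma 1 to each proves the following.

**Theorem 2** *Both policies are efficient. The re-solving policy has ratio $d(\ln\ln n+2)$. If every target has $N_x\ge(\ln n)/\kappa$, the static policy has ratio $d(1+\sqrt{2\kappa}+\kappa)$.*

These guarantees extend to the learning agent of [14].

**Corollary 1** *Suppose that the agent knows the supports of the transitions but not their probabilities, and that for each state it knows a routing that reaches it with probability at least $\underline q$. Let $\rho$ be either ratio of Theorem 2, and let $\gamma\in(0,1/2)$. Then an efficient policy achieves*
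$$E[T]\le\big((1-\gamma)^{-2}\rho+\gamma\big)V^*+\mathrm{poly}\big(n,\max_x|\mathcal A(x)|,1/\underline q,1/\gamma\big).$$

**Proof:** First use the known routings to estimate every $p(\cdot;a)$ within total variation distance $\gamma\underline q/(nL)$, with overall failure probability at most $\gamma^2\underline q/n$. This takes polynomially many episodes in expectation. Then run the policy of the estimated model, routing arbitrarily if its program is infeasible. In each episode, with probability $\gamma$, use instead the known routing to a uniformly random state.

If the estimates are accurate, the visit probabilities of any routing differ between the two models by at most $\gamma\underline q/n$. In either model, the known routings add at least $(1-\gamma)\gamma\underline q/n$ to each visit probability. So if a routing visits $x$ with probability $p_x$ in one model, its mixture visits $x$ with probability at least $(1-\gamma)p_x$ in the other. It follows that the estimated $F$, and with it each estimated potential, is at most $(1-\gamma)^{-1}$ times the true one. It also follows that the estimated potential loses at least $1-\gamma$ per episode in expectation. This gives the term $(1-\gamma)^{-2}\rho V^*$.

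If the estimates are inaccurate, each episode still earns a credit with probability at least $\gamma\underline q/n$. Since $V^*\ge\sum_xN_x$, this case contributes at most $\gamma V^*$. $\diamond$

## 5 Showing that these ratios cannot be improved

### 5.1 Establishing the hardness of a balanced coloring problem

The first step produces a hypergraph, whose vertices we call *jobs*.

**Lemma 4** *There is a constant $C$ with the following property. Given a 3-CNF formula of size $s$ and a prime $Q\le\ln s$, one can construct, in time $s^C\exp(Q^C)$, a set $J$ of jobs and a family $H$ of $h$-element subsets of $J$, called edges. Here $Q^2$ divides $h$, $h\le Q^C$, $|J|\le s^C\exp(Q^C)$, and every job lies in at most $\exp(Q^C)$ edges. Moreover:*

*(a) If the formula is satisfiable, $J$ has a coloring with $Q$ colors in which no edge contains more than $\bar h=(1+3/Q)h/Q$ jobs of one color.*

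*(b) If it is unsatisfiable, every $I\subseteq J$ with $|I|\ge|J|/Q$ contains an edge.*

**Proof:** Apply Theorem 1 with $\eta=1/(4Q^7)$. Let $\Delta$ be the maximum degree, and set
$$h=Q^4\lceil\ln(4Q)+\Delta\ln|\Sigma_1|\rceil.$$
Let $m$ be the least integer with $Q^m\ge\max\{|\Sigma_1|,4h^2\}$. Identify $\Sigma_1$ with a subset of $\mathbb F_Q^m$, and let $\mathcal F$ be the set of affine maps $\mathbb F_Q^m\to\mathbb F_Q$. The jobs are $J=V_1\times\mathcal F$.

For $v\in V_2$, call a labeling $\sigma$ of the neighbors of $v$ *consistent* if all constraints at $v$ project it to the same label. Consider a set of $h$ jobs $(u,f)$ in which every $u$ is a neighbor of $v$. Make this set an edge if, for every consistent $\sigma$, no value of $f(\sigma_u)$ occurs more than $\bar h$ times in it. The quantities $\Delta$, $h$ and $\ln|\mathcal F|$ are polynomial in $Q$, so exhaustive enumeration meets the stated bounds.

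For (a), take a labeling $\sigma$ that satisfies all constraints, and give $(u,f)$ the color $f(\sigma_u)$.

For (b), let $I_u=\{f:(u,f)\in I\}$ and $\mu_u=|I_u|/|\mathcal F|$. Call $u$, and every constraint at $u$, *heavy* if $\mu_u\ge1/(2Q)$. At least a fraction $1/(2Q)$ of $V_1$ is heavy, and by regularity the same holds for the constraints. For heavy $u$, let $\Lambda_u$ be the set of labels $\sigma$ for which some $c_\sigma\in\mathbb F_Q$ satisfies
$$\Pr_{f\in I_u}\{f(\sigma)=c_\sigma\}>1/Q+1/Q^2.$$
The values of a random affine map are uniform and pairwise independent. Hence the functions $f\mapsto\mathbf 1\{f(\sigma)=c_\sigma\}-1/Q$, for $\sigma\in\Lambda_u$, are orthogonal under the uniform measure on $\mathcal F$. Each has squared norm at most $1/Q$, and inner product greater than $\mu_u/Q^2$ with the indicator of $I_u$. Bessel's inequality gives
$$|\Lambda_u|\le Q^3/\mu_u\le2Q^4.$$

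For $v\in V_2$, let $a_v$ be the number of heavy constraints at $v$. Choose the label $\tau_v$ that lies in the projected list $\psi(\Lambda_u)$ for the largest number of these constraints, and call that number $b_v$. Label each $v$ by $\tau_v$, and label each $u$ with a non-empty list by a random member of $\Lambda_u$. In expectation, this satisfies at least $\sum_vb_v/(2Q^4)$ constraints. By Theorem 1,
$$\frac{\sum_vb_v}{\sum_va_v}\le4Q^5\eta=Q^{-2}.$$
So we may fix a vertex $v$ with $a_v>0$ and $b_v\le a_v/Q^2$.

Draw a job by choosing a uniform heavy constraint $(u,v)$ and then a uniform $f\in I_u$. For a consistent $\sigma$, the event $\sigma_u\in\Lambda_u$ has probability at most $Q^{-2}$. Thus $f(\sigma_u)$ takes any given value with probability at most $1/Q+2/Q^2$.

Now draw $h$ such jobs independently. By Hoeffding's inequality, the probability that some value occurs more than $\bar h$ times for some consistent $\sigma$ is at most $Q|\Sigma_1|^\Delta e^{-2h/Q^4}\le1/4$. The probability that two draws coincide is at most $(h^2/2)\cdot2Q/|\mathcal F|\le1/4$. With positive probability, the draws therefore form an edge inside $I$. $\diamond$

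If $H$ is empty, then (b) shows that the formula is satisfiable. From now on we assume that $H$ is not empty.

### 5.2 Constructing the environment

Fix $d\ge1$ and $\gamma\le1/100$ with $1/\gamma$ an integer. In Sections 5.2–5.4, $s$ is sufficiently large, and asymptotic notation refers to $s\to\infty$ with $d$ and $\gamma$ fixed.

Let $K$ be the least integer with $K(1+\gamma)^K\ge(C+1)\gamma^{-1}\ln s$. For $1\le k\le K$, put
$$w_k=\lceil K(1+\gamma)^k\rceil,\qquad W_k=w_1+\dots+w_k,$$
with $W_0=W_{-1}=0$. Choose integers $D_k$ with $e^{w_k}\le D_k\le e^{w_k+1}$. Then
$$K\ln(1+\gamma)=(1+o(1))\ln\ln s,\qquad W_K=O(\ln s). \tag{3}$$
Apply Lemma 4 with a prime $Q\in[K^3,2K^3]$. Note that $h$ is polynomial in $K$.

A *route* consists of a job $j$ and an array of edges $e_{i,k}\ni j$, for $1\le i\le d$ and $1\le k\le K$. Each route owns one *lot* for each *tier* $i=1,\dots,d$. A lot is a set of $M=D_1\cdots D_K$ states, called *leaves*, organized into nested *blocks*. The 1-blocks are single leaves, a $(k+1)$-block is the union of $D_k$ $k$-blocks, and the whole lot is the union of $D_K$ $K$-blocks. The number of lots is at most
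$$d\,s^C\exp\big((dK+1)Q^C\big)\le s^{C+1}\le e^{\gamma w_K}. \tag{4}$$

Layer 1 contains a *dispatcher* $(e,i,k)$ for each $e\in H$, $i\le d$ and $k\le K$. Layer 2 contains one state for each $k$-block, $1\le k\le K$. The leaves of tier $i$ lie in layer $d+3-i$. The last layer, $L=d+2$, also contains a *sink*. Every leaf has requirement one, and all other requirements are zero.

Let $n_1$ and $n_2$ be the sizes of layers 1 and 2, and set $Z=n_1n_2w_K/\gamma$ and $\zeta=1/(K^2hZ)$. The transitions are as follows, with all unassigned probability going to the sink.

- The only action at $x^0$ leads to a uniformly random dispatcher.
- Dispatcher $(e,i,k)$ has an idle action, and an action "serve $j$" for each $j\in e$. The latter leads with probability $n_1w_k/Z$ to each $k$-block of each tier-$i$ lot whose route has job $j$ and $e_{i,k}=e$.
- At a block, the agent chooses any leaf of the block and moves there.
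- The only action at a leaf of tier $i\ge2$ leads, with total probability $\zeta$, to a uniformly random leaf of the tier-$(i-1)$ lot of the same route.

The last rule makes each lot wait for the lower tiers of its route. It is absent when $d=1$. By Equations 3 and 4, the construction takes time polynomial in $s$, and $hZ$ is polynomially bounded.

**Observation 2:** If a dispatcher of level $k$ is set to serve $j$ during an episode, each of the corresponding blocks is visited with probability exactly $w_k/Z$. $\diamond$

The purpose of the construction is the following. A visit to a block clears only one leaf. The large blocks, which are visited more often, are therefore useful only after the small blocks have thinned the lot, and each job must pass through the levels in order. A balanced coloring lets the color classes do so one behind the other, with little competition for dispatchers. Under property (b), some route is slowed by competition throughout.

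### 5.3 Establishing a fast policy for satisfiable formulas

**Lemma 5** *If the formula is satisfiable, then $V^*\le(1+3\gamma+o(1))hZ$.*

**Proof:** Take the coloring of Lemma 4(a), with colors $0,\dots,Q-1$. The policy repeats independent *passes*. A pass has $Q+dK$ slots, a slot has $\bar h$ rounds, and a round lasts an independent Poisson number of episodes with mean $(1+3\gamma)Z$. The expected length of a pass is
$$(Q+dK)\bar h(1+3\gamma)Z=(1+3\gamma+o(1))hZ.$$
In slot $c+(i-1)K+k$, dispatcher $(e,i,k)$ gives one round to each job of color $c$ in $e$. At all other times it idles.

At the start of a pass, all leaves are *unmarked*. At a block, the policy moves to an unmarked leaf and marks it, if there is one, and otherwise it moves arbitrarily. The tiers of a route are served in successive groups of slots. By induction on the tier, a pass that marks every leaf meets all the requirements. It remains to show that a pass does so with probability $1-o(1)$.

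By Observation 2 and Poisson splitting, the numbers of visits to the blocks are independent. For a $k$-block, this number $Y$ is Poisson with mean $(1+3\gamma)w_k$, and its visits come after those to its sub-blocks. If the block has $u$ unmarked leaves before its round, it has $u'=(u-Y)^+$ afterwards, and $u$ is independent of $Y$.

Put $\alpha=1/\gamma$. We show by induction on $k$ that $E[\alpha^u]\le\alpha$. This is clear for $k=1$. If it holds at level $k$, then, since $w_k\ge K\to\infty$,
$$E[\alpha^{u-Y}]\le\alpha e^{-(1-\gamma)(1+3\gamma)w_k}\le\frac{\alpha e}{D_k}e^{-1.9\gamma w_k}\le\frac{e^{-1.5\gamma w_k}}{D_k}. \tag{5}$$
Hence $E[\alpha^{u'}]\le1+1/D_k$. The count $u$ of a $(k+1)$-block is a sum of $D_k$ independent counts $u'$. It therefore satisfies $E[\alpha^u]\le(1+1/D_k)^{D_k}\le\alpha$, which completes the induction.

By Equation 5 and Markov's inequality, a $K$-block keeps an unmarked leaf with probability at most $e^{-1.5\gamma w_K}/D_K$. By Equation 4, the pass fails with probability at most $e^{-\gamma w_K/2}=o(1)$. $\diamond$

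### 5.4 Establishing that every policy is slow for unsatisfiable formulas

We begin with a deterministic statement. Let
$$R=\lfloor(1-10\gamma)K\rfloor,\qquad\Theta_k=W_{k-2}/(1+\gamma)^3.$$
An *allocation* is an array $A(e,k,j,r)\ge0$, indexed by $e\in H$, $k\le K$, $j\in e$ and periods $r=1,\dots,R$, such that
$$\sum_{j\in e}A(e,k,j,r)\le\gamma h\qquad\text{for all }e,k,r. \tag{6}$$
Given a job $j$ and edges $e_1,\dots,e_m$ that contain it, with $0\le m\le K$, define its *progress* by
$$v(r)=\sum_{k\le m}w_k\sum_{r_k\le r'\le r}A(e_k,k,j,r'). \tag{7}$$
The *opening periods* $r_k$ are defined recursively: $r_k$ is the first $r\ge1$ at which the terms of Equation 7 from levels below $k$ total at least $\Theta_k$. If there is no such $r$, then $r_k=\infty$. Thus $r_1=r_2=1$, and $r_k$ does not depend on $e_k,e_{k+1},\dots$.

**Observation 3:** For $k\le m$, we have $r_k\le r$ if and only if $v(r)\ge\Theta_k$. One direction is immediate. For the other, suppose $r<r_k$. Then level $k$ contributes nothing up to period $r$, and the lower levels total less than $\Theta_k\le\Theta_{k+1}$. So $r<r_{k+1}$, and repeating the argument gives $v(r)<\Theta_k$. $\diamond$

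**Lemma 6** *Suppose that the formula is unsatisfiable. For every allocation, all but a fraction $1/K+6e^{-\gamma^2K}$ of the jobs have edges $e_1,\dots,e_K$ for which $v(R)<\Theta_K$.*

**Proof:** We choose the edges one level at a time, discarding some jobs on the way. At level $k$, group the remaining jobs by the value of $r_k$. There are at most $R+1\le K$ groups. From each group, remove disjoint edges for as long as possible, and set $e_k(j)=e$ for every job $j$ in a removed edge $e$. Discard the jobs that are left.

By Lemma 4(b), fewer than $|J|/Q$ jobs are left in each group. Over all levels, at most $K^2|J|/Q\le|J|/K$ jobs are discarded. Let $v_j$ be the progress of job $j$, computed for a discarded job from the edges it received before being discarded.

Let $J_{k,r}$ be the set of jobs that received an edge at level $k$ and have $r_k\le r$. This set is a disjoint union of edges chosen at level $k$, so Equation 6 gives
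$$\sum_{j\in J_{k,r}}A(e_k(j),k,j,r)\le\gamma|J_{k,r}|.$$
Multiplying by $w_k$ and summing over $k$, we obtain
$$\sum_j[v_j(r)-v_j(r-1)]\le\gamma\sum_j\ \sum_{k:\,j\in J_{k,r}}w_k. \tag{8}$$
Fix $j$, and let $k$ be the largest index in its inner sum, if that sum is non-empty. For large $s$, we have $w_{k'+2}\le(1+\gamma)^3w_{k'}$ for all $k'$. By Observation 3, the inner sum is then at most
$$W_k\le W_2+(1+\gamma)^3W_{k-2}=W_2+(1+\gamma)^6\Theta_k\le W_2+(1+\gamma)^6v_j(r).$$

Put $g=\gamma(1+\gamma)^6$ and $\bar v(r)=W_2+|J|^{-1}\sum_jv_j(r)$. Equation 8 now gives $\bar v(r)-\bar v(r-1)\le g\,\bar v(r)$. Since $W_2\le3K$ and $-\ln(1-g)\le(1+8\gamma)\gamma$,
$$\bar v(R)\le3K(1-g)^{-R}\le3Ke^{(1-2\gamma)\gamma K}.$$
On the other hand,
$$\Theta_K\ge K(1+\gamma)^{K-5}\ge\tfrac12Ke^{(1-\gamma)\gamma K}.$$
By Markov's inequality, at most a fraction $6e^{-\gamma^2K}$ of the jobs have $v_j(R)\ge\Theta_K$. $\diamond$

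Next we show that the progress in Equation 7 bounds what an adaptive policy can do to a lot.

**Lemma 7** *Let $T_0=dR\gamma hZ$. If the formula is unsatisfiable, then $\Pr\{T\le T_0\}=o(1)$, uniformly over all policies.*

**Proof:** By conditioning on its internal randomness, we may assume that the policy is deterministic. Let it idle after time $T$. Dispatchers are reached directly from $x^0$, so the history before an episode determines the action that the policy would take at every dispatcher.

Divide the first $T_0$ episodes into $d$ *windows*, each made of $R$ periods of $\gamma hZ$ episodes. Let $A_i(e,k,j,r)$ be $1/Z$ times the number of episodes, in period $r$ of window $i$, in which dispatcher $(e,i,k)$ is set to serve $j$. On every sample path, each $A_i$ is an allocation.

*Step 1: a bound that holds for all lots at once.* Fix a lot of tier $i$, whose route has job $j$ and edges $e_{i,k}$. Let $m_t$ be its number of uncredited leaves after episode $t$, and let $y_t=\ln(M/m_t)$. Let $\theta_{t,k}$ indicate that dispatcher $(e_{i,k},i,k)$ is set to serve $j$ in episode $t$.

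A $k$-block has at least $e^{W_{k-1}}$ leaves. So at most $\min\{m_{t-1},Me^{-W_{k-1}}\}$ of the $k$-blocks contain an uncredited leaf. The lot is entered from a higher tier with probability at most $\zeta$. By Observation 2, an unfinished lot earns a credit in episode $t$ with conditional probability at most $m_{t-1}\lambda_t$, where
$$\lambda_t=\zeta+\frac1Z\sum_{k=1}^K\theta_{t,k}\,w_k\min\{1,e^{y_{t-1}-W_{k-1}}\}. \tag{9}$$

As long as $y_{t-1}\le W_{K-1}$, we have $m_{t-1}\ge e^{w_K}$. The increment $\xi_t=y_t-y_{t-1}$ then satisfies
$$0\le\xi_t\le(1+\gamma)/m_{t-1}\le2e^{-w_K},$$
and its conditional mean is at most $(1+\gamma)\lambda_t$. Let $\beta=\gamma e^{w_K}/2$. Since $e^x\le1+(1+\gamma)x$ on $[0,\gamma]$, the conditional mean of $\exp(\beta\xi_t-\beta(1+\gamma)^2\lambda_t)$ is at most one.

Let $t_0=(i-1)R\gamma hZ$. The product of these exponentials over the episodes after $t_0$, stopped when $y$ exceeds $W_{K-1}$, is a non-negative supermartingale. By the maximal inequality, except with probability $e^{-\beta}$,
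$$y_t\le y_{t_0}+1+(1+\gamma)^2\sum_{t_0<t'\le t}\lambda_{t'}\qquad\text{for all }t>t_0\text{ with }y_{t-1}\le W_{K-1}. \tag{10}$$
By Equation 4, this holds for all lots simultaneously with probability $1-o(1)$. Fix a sample path on which it does. The rest of the proof is deterministic.

*Step 2: one route stays unfinished.* Apply Lemma 6 to $A_1,\dots,A_d$. The $d$ exceptional sets together cover a fraction $o(1)$ of the jobs. So there is a route whose progress satisfies $v(R)<\Theta_K$ in every tier. We show by induction on $i$ that its tier-$i$ lot is unfinished at the end of window $i$.

That lot has $y_{t_0}=0$. This is trivial for $i=1$, and for $i>1$ the lot has been inactive by the induction hypothesis. We claim that every episode $t$ in period $r$ of window $i$ satisfies
$$y_t\le3+(1+\gamma)^2v(r). \tag{11}$$
Assume this for all earlier episodes of the window. Consider an episode $t'\le t$ of the window, lying in period $r'$, and a level $k$ with $r'<r_k$. Then $k\ge3$, so $W_{k-2}\ge K$, and Observation 3 gives
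$$y_{t'-1}\le3+(1+\gamma)^2\Theta_k=3+\frac{W_{k-2}}{1+\gamma}\le W_{k-2}. \tag{12}$$
Level $K$ never opens. Taking $t'=t$ and $k=K$ therefore shows that Equation 10 applies at time $t$.

Insert Equation 9 into Equation 10. The terms with $r'\ge r_k$ total at most $v(r)$, by Equation 7. By Equation 12, in each term with $r'<r_k$ the minimum is at most $e^{-w_{k-1}}$. Since $w_k\le2w_{k-1}$ and $w_{k-1}\ge K$, these terms and the terms $\zeta$ total at most
$$R\gamma hZ\Big(\zeta+\frac1Z\sum_{k\ge3}w_ke^{-w_{k-1}}\Big)\le\frac1K+2hK^3e^{-K}\le1.$$
The last step uses that $h$ is polynomial in $K$. Thus $y_t\le1+(1+\gamma)^2(v(r)+1)$, which proves Equation 11.

In particular, $y$ is finite at the end of window $i$, so the lot is unfinished. The case $i=d$ gives $T>T_0$. $\diamond$

To recapitulate, satisfiable formulas give instances that can be finished in about $hZ$ episodes. Unsatisfiable formulas give instances that need about $d\gamma K\cdot hZ$ episodes, and $\gamma K$ is about $\ln\ln n$. This yields the main result.

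**Theorem 3** *Fix $d\ge1$ and $\varepsilon\in(0,1)$. On instances whose targets occupy $d$ layers, it is NP-hard to approximate $V^*$ within $(1-\varepsilon)d\ln\ln n$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy has this ratio for all large $n$. Both statements hold even when $L=d+2$, every target has requirement one, and the transition probabilities are known.*

**Proof:** Choose $\gamma\le\varepsilon/30$. The constructed instance has $s\le n\le s^{O(1)}$, so $\ln\ln n=\ln\ln s+O(1)$. By Equation 3 and $\gamma\ge\ln(1+\gamma)$,
$$T_0\ge(1-10\gamma-o(1))\,d\,hZ\ln\ln n.$$
If the formula is satisfiable, Lemma 5 therefore gives, for large $s$,
$$(1-\varepsilon)\,d\,(\ln\ln n)\,V^*\le\frac{1-\varepsilon}{1-14\gamma}\,T_0\le(1-\varepsilon/2)T_0.$$
If it is unsatisfiable, Lemma 7 gives $V^*\ge(1-o(1))T_0$. An approximation within the stated factor distinguishes the two cases.

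Now consider an efficient policy with the stated ratio. By Markov's inequality, it finishes within $T_0$ episodes with probability at least $\varepsilon/2$ in the first case. By Lemma 7, it does so with probability $o(1)$ in the second. Since $T_0$ is polynomial in $s$, repeated simulation decides satisfiability with bounded error in polynomial time. $\diamond$

### 5.5 Establishing the threshold for large requirements

By Theorem 2, large requirements remove the factor $\ln\ln n$. A simpler version of the reduction shows that the factor $d$ remains.

**Theorem 4** *For every $d\ge2$ and $\varepsilon\in(0,1)$, there is a constant $c_0$ with the following property. Fix any polynomial-time rule that, from the layers and action sets alone, assigns to every state a requirement between $c_0\ln n$ and a polynomial in $n$. For $L=d+1$, it is NP-hard to approximate $V^*$ within $d-\varepsilon$, and no efficient policy has this ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same holds if the requirements in $X^0\cup X^1$ are set to zero, so that the targets occupy exactly $d$ layers.*

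**Proof:** Let $\gamma$ be small compared with $\varepsilon/d$, with $1/\gamma$ an integer. Apply Lemma 4 with a fixed prime $Q>3d/\gamma$. Put $c_0=3\gamma^{-2}(1+\ln(1/\gamma))$, so that every target satisfies
$$e^{-\gamma^2N_x/3}\le\gamma/n. \tag{13}$$

The initial state leads to a uniformly random one of the $n_1$ dispatchers $(e,i)$, where $e\in H$ and $i\le d$. Layer $d+2-i$ contains a *station* $(e,i,j)$ for each $e\in H$ and $j\in e$. The last layer also contains a sink. These states and their action sets, described next, determine the requirements. Set $Z=n_1\sum_xN_x/\gamma$.

Dispatcher $(e,i)$ can idle or serve a job $j\in e$. Serving $j$ leads to the station $x=(e,i,j)$ with probability $n_1N_x/Z$. For $i\ge2$, the only action of station $(e,i,j)$ leads, with total probability $\gamma/(dhZ)$, to a uniformly random station $(e',i-1,j)$ with $e'\ni j$. All remaining probability goes to the sink.

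*Satisfiable case.* First idle until the sink is finished. Then repeat passes of $Q+d$ slots, each made of $\bar h$ rounds of $(1+\gamma)Z$ episodes. Dispatcher $(e,i)$ gives one round in slot $c+i$ to each of its jobs of color $c$.

In its round, station $x$ receives a binomial number of direct visits with mean $(1+\gamma)N_x$. By the Chernoff bound and Equation 13, every station receives at least $N_x$ of them with probability at least $1-\gamma$. By induction on $i$, such a pass finishes all stations. The sink, the dispatchers and $x^0$ together need at most $n_1\sum_xN_x=\gamma Z$ further episodes in expectation. Hence
$$V^*\le\gamma Z+\frac{(Q+d)\bar h(1+\gamma)Z}{1-\gamma}=(1+O(\gamma))hZ.$$

*Unsatisfiable case.* Take a deterministic policy, as in Lemma 7, and consider $d$ windows of $(1-\gamma)hZ$ episodes. With probability at least $1-\gamma$, no transition between two stations occurs in them.

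For a station $x=(e,i,j)$, consider the episodes from the start of window $i$ onward in which $(e,i)$ is set to serve $j$. The number of direct visits to $x$ in the first $(1-\gamma)Z$ of these is dominated by a binomial variable of mean $(1-\gamma)N_x$. By the Chernoff bound and Equation 13, this number is below $N_x$ for all stations with probability at least $1-\gamma$. Suppose that both events occur.

In window $i$, every dispatcher $(e,i)$ serves some job of $e$ for at most $(1-\gamma)Z$ episodes. So the jobs that receive more than this from all their dispatchers of tier $i$ form a set that contains no edge. By Lemma 4(b), there are fewer than $|J|/Q$ of them. Since $Q>d$, some job $j$ has edges $e_1,\dots,e_d\ni j$ such that each $(e_i,i)$ serves it for at most $(1-\gamma)Z$ episodes of window $i$.

By induction on $i$, station $(e_i,i,j)$ has no credits before window $i$ and is unfinished at its end. Therefore
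$$\Pr\{T>d(1-\gamma)hZ\}\ge1-2\gamma.$$
For small $\gamma$, both conclusions follow as in Theorem 3. The argument is unchanged if the requirements in $X^0\cup X^1$ are zero. $\diamond$

Finally, we return to the algorithm of [14]. With accuracy $\varepsilon_0$, confidence parameter $\delta_0$ and reward bound $\bar v_0$, it prescribes
$$N_x=|\mathcal A(x)|\left\lceil\frac{4(L-l+1)^2(L+1)^2\bar v_0^2}{\varepsilon_0^2}\ln\frac{2n(|\mathcal A(x)|-1)}{\delta_0}\right\rceil,\qquad x\in X^l, \tag{14}$$
where every state is taken to have at least two actions.

**Corollary 2** *For the requirements of Equation 14 with $\varepsilon_0\le\bar v_0$, the static policy has ratio $L+\varepsilon_0/\bar v_0$. For fixed $L\ge3$, $\varepsilon\in(0,1)$ and $\delta_0$, and any sufficiently small fixed $\varepsilon_0/\bar v_0$, approximating $V^*$ within $L-1-\varepsilon$ is NP-hard.*

**Proof:** Equation 14 gives $N_x\ge8(L+1)^2(\bar v_0/\varepsilon_0)^2\ln n$. The first claim follows from Theorem 2 with $d=L$. The second follows from Theorem 4 with $d=L-1$, after duplicating actions so that every state has at least two. $\diamond$

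## 6 Conclusions

We have determined the approximability of the sampling problem that underlies the algorithm of [14]. When the targets occupy a fixed number $d$ of layers, the best ratio of an efficient policy is $(1+o(1))d\ln\ln n$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For requirements much larger than $\ln n$, it is $d+o(1)$. In both regimes, a policy that handles one layer at a time with a linear program is best possible to first order in the worst case. No efficient look-ahead, and no efficient way of overlapping the layers, improves the leading constant.

Three questions remain. Corollary 2 leaves the interval between $L-1$ and $L$ unresolved. Our lower bounds treat $d$ as a constant, and the threshold may behave differently when the depth grows quickly with $n$. Finally, the reduction relies on one action committing many blocks to the same job. It therefore does not decide whether the ratio $O(\log\log n)$ of [6] is optimal for independently controlled machines.
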